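# The optimal order of one-sided Hermite iterations at multiple roots of real-rooted polynomials

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study iterations that approach the largest zero of a real-rooted polynomial from the right and never evaluate or step beyond it. Among such methods using $n\ge4$ evaluations of Hermite type, the optimal order at a multiple zero is exactly $2(3/2)^{n-4}$. With three evaluations, convergence to a multiple zero is at best linear unless all the zeros coincide. An explicit, globally convergent method attains the optimum without knowing the degree or the multiplicity, and it has the Kung–Traub order $2^{n-1}$ at simple zeros. For $n\ge6$, one derivative value of non-Hermite type is enough to exceed the bound for multiple zeros.

**Keywords—** *Multiple roots, Real-rooted polynomials, One-sided iteration, Optimal order of convergence*

## 1. INTRODUCTION

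Let $f$ be a real polynomial of degree $d$ with real zeros $\alpha=r_1\ge r_2\ge\dots\ge r_d$. We seek $\alpha$ from a point $x>\alpha$, and write $e=x-\alpha$ and $u=f(x)/f'(x)$. Newton's method moves to $x-u$. Kou, Li and Wang [8] evaluate $f$ at the mirror point $x+u$ and obtain the third-order step

$$z=x-\frac{f(x+u)-f(x)}{f'(x)}.\tag{1}$$

Ahmad [1] corrects (1) to get a two-parameter family of order four at simple roots. Its general member uses the five values

$$f(x),\quad f'(x),\quad f(x-u),\quad f(x+u),\quad f(z).\tag{2}$$

As we check in Section 2, none of the points in (2) lies to the left of $\alpha$. This is useful, for example, when $f(y)=\det(yI-M)$ is computed by Cholesky factorization. We ask how fast a method with this property can converge when $\alpha$ is multiple, and what is gained by sampling at both mirror points.

The classical methods that stay on one side of the root are Laguerre's iteration [12] and its generalizations by Foster [5] and by Du, Jin, Li and Zeng [4]. Yamamoto [16] discusses the optimality of Laguerre's step for its data. That step converges only linearly at multiple roots in general. Louis and Vempala [11] give a one-sided method whose linear rate depends only weakly on $d$. At a root of multiplicity $m$, Schröder's step

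$$x-m\,\frac{f(x)}{f'(x)}\tag{3}$$

is quadratic, and $m$ can be estimated during the iteration [13]. However, (3) crosses $\alpha$ when the apparent multiple root is really a tight cluster.

For simple roots and unrestricted evaluation points, Kung and Traub [9] conjectured that $n$ evaluations give order at most $2^{n-1}$. Woźniakowski [15] proved this for Hermite information, and Colbrook [3] recently proved it for arbitrary derivative values. Wang, Chen and Xia [14] obtain optimal certified bounds for concave functions with slope bounded away from zero, using evaluations that may cross the root. We know of no earlier determination of the optimal one-sided order at a multiple root.

An *$n$-evaluation method* starts from $x$, computes at most $n$ numbers $f^{(j)}(y)$, and returns a point $T(x)$. Each choice may depend in any way on $x$ and the earlier results, and arithmetic is exact. The method is of *Hermite type* if $f^{(j)}(y)$ is computed only after $f(y),\dots,f^{(j-1)}(y)$. It is *one-sided* if, for every real-rooted $f$ and every $x>\alpha$, all evaluation points and $T(x)$ lie in $[\alpha,\infty)$. Put

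$$p_0=p_1=p_2=p_3=1,\qquad p_n=2\left(\tfrac32\right)^{n-4}\quad(n\ge4).\tag{4}$$

For each $n\ge4$ we construct a one-sided Hermite method $T_n$ of order at least $2^{n-1}$ at simple roots and at least $p_n$ at multiple roots (Theorems 1 and 2). No one-sided Hermite method has order above $p_n$ at a multiple root of any $f$ with at least $\max(2,n-1)$ distinct zeros, even if it is told the degree (Theorem 3).

Near a multiple root, $T_4$ uses exactly the first four values in (2). Thus the two mirror points together give quadratic convergence, while no three Hermite evaluations give more than linear convergence. Finally, for $n\ge6$ the Hermite hypothesis cannot be dropped (Theorem 4), in contrast with the situation for simple roots [3].

## 2. ITERATIVE METHODS

Replacing $f$ by $-f$ if necessary, we assume $f>0$ on $(\alpha,\infty)$. The numbers $t_j=u/(x-r_j)$ are positive and sum to $1$. The largest is $t_1=u/e$, and

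$$\frac{f(x\pm u)}{f(x)}=\prod_{j=1}^d(1\pm t_j).\tag{5}$$

Hence $e/d\le u\le e$. Also $\prod(1+t_j)\le(1+t_1)\exp(1-t_1)\le1+1/t_1$, so $x-z\le u/t_1=e$. This proves that the points in (2) do not cross $\alpha$.

For nodes $y_1,\dots,y_k$, possibly repeated, let $F[y_1,\dots,y_k]$ denote the divided difference of $F$, and put

$$\omega_k(s)=\prod_{i=1}^k(y_i-s).$$

For $\alpha<a<b$, the secant step for $f^{1/\nu}$ is

$$B_\nu(a,b)=a-\frac{b-a}{(f(b)/f(a))^{1/\nu}-1}.$$

Let $\theta(t)=(1-1/t)^t$, which is strictly increasing on $[1,\infty)$.

We now define $T_n$ for $n\ge4$. If a computed value of $f$ is zero, the method stops and returns that point.

**First step.** Put $y_1=y_2=x$ and $y_3=x-u$, and evaluate $f(x)$, $f'(x)$ and $f(y_3)$. Let $\mu$ be the least positive integer such that

$$f(y_3)/f(x)\le\theta(\mu+\tfrac12).\tag{6}$$

By (5) and the arithmetic–geometric mean inequality, the left side is at most $\theta(d)$. Hence $\mu\le d$.

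**The case $\mu=1$.** For $k=3,\dots,n$, take the known rational interpolation step (see Larkin [10])

$$y_{k+1}=\frac{(y/f)[y_1,\dots,y_k]}{(1/f)[y_1,\dots,y_k]}.\tag{7}$$

**The case $\mu\ge2$.** Put $y_4=x+u$. For $k=4,\dots,n$, let $a<b$ be the two smallest distinct nodes among $y_1,\dots,y_k$, and compute

$$\beta_k=B_\mu(a,b),\qquad \varphi_k(y)=\log\frac{f(y)}{(y-\beta_k)^\mu},$$

$$P_k=\bigl|((y-\beta_k)\varphi_k)[y_1,\dots,y_k]\bigr|,\qquad Q_k=\bigl|((y-\beta_k)^2\varphi_k)[y_1,\dots,y_k]\bigr|.$$

Let $\kappa=3Q_4+\sqrt{3P_4}$. Define

$$U_k=\beta_k+\sqrt{2\,\omega_k(\beta_k)\,(P_k+2\kappa Q_k)}\qquad\text{if } 2\kappa(y_4-\beta_k)\le1,\tag{8}$$

and $U_k=+\infty$ otherwise. The next node is

$$y_{k+1}=\min\{U_k,\;B_1(a,b)\}.\tag{9}$$

In both cases $f$ is evaluated at $y_4,\dots,y_n$, and $T_n(x)=y_{n+1}$. The cost is $n-1$ values of $f$ and one value of $f'$.

In (8), $\beta_k$ estimates the position of a $\mu$-fold root. The square root is a margin for the possibility that this root is a cluster.

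## 3. CONVERGENCE ANALYSIS

We first show that $T_n$ is one-sided, then bound its error, and then prove that its order is optimal. We write $\mathbf 1(\cdot)$ for an indicator and set $r_{d+1}=-\infty$. By (4),

$$p_0+\dots+p_{k-1}=2p_k,\qquad p_{k-2}+p_{k-1}\ge p_k\qquad(k\ge4).\tag{10}$$

**Lemma 1:** If $r<\min y_i$ and $q$ is a polynomial of degree at most $k-2$, then

$$(q(y)\log(y-r))[y_1,\dots,y_k]=(-1)^k\int_{-\infty}^r\frac{q(s)}{\omega_k(s)}\,ds.$$

**Proof:** The divided difference annihilates polynomials of degree at most $k-2$. The derivative of the left side with respect to $r$ is therefore

$$-q(r)\,(1/(y-r))[y_1,\dots,y_k]=(-1)^kq(r)/\omega_k(r).$$

For the same reason, $\log(y-r)$ may be replaced by $\log(1-y/r)$ when $r<0$. Hence both sides tend to zero as $r\to-\infty$. ∎

**Lemma 2:** For $1\le\nu\le d$ we have $r_\nu\le B_\nu(a,b)<a$. If $r_{\nu+1}<\alpha$, then also

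$$B_\nu(a,b)-\alpha\le(a-\alpha)(b-\alpha)\sum_{j>\nu}\frac1{\alpha-r_j}.$$

**Proof:** Put $\beta=B_\nu(a,b)$. Since $f(b)>f(a)$, we have $\beta<a$. The function

$$I(r)=\frac1{b-a}\log\frac{b-r}{a-r}=\int_{-\infty}^r\frac{ds}{(a-s)(b-s)}$$

is positive and increasing for $r<a$, and the definition of $\beta$ says that $\nu I(\beta)=\sum_jI(r_j)$. This gives $\beta\ge r_\nu$. If $\beta>\alpha$, it also gives

$$\frac{\beta-\alpha}{(a-\alpha)(b-\alpha)}\le I(\beta)-I(\alpha)\le\sum_{j>\nu}I(r_j)\le\sum_{j>\nu}\frac1{\alpha-r_j}.\qquad∎$$

**Theorem 1:** Let $n\ge4$. The method $T_n$ is one-sided. For every real-rooted $f$ and every $x>\alpha$,

$$0\le T_n(x)-\alpha\le(1-1/d)\,e,$$

so its iterates decrease to $\alpha$. If $\alpha$ is simple, then $T_n(x)-\alpha=O(e^{2^{n-1}})$.

**Proof:** We show that each point given by (7) or (9) is at least $\alpha$ and is smaller than all earlier nodes. The displayed bound then follows from $T_n(x)\le x-u$.

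*The case $\mu=1$.* We may assume $d\ge2$, since otherwise the method stops at $y_3$. A nonempty product of negative powers of the factors $y-r_j$ has derivatives of strictly alternating sign on $(\alpha,\infty)$. Its divided differences on $k$ nodes therefore have sign $(-1)^{k-1}$. Consequently

$$y_{k+1}-\alpha=\frac{((y-\alpha)/f)[y_1,\dots,y_k]}{(1/f)[y_1,\dots,y_k]}>0,\qquad y_{k+1}-y_k=\frac{(1/f)[y_1,\dots,y_{k-1}]}{(1/f)[y_1,\dots,y_k]}<0.\tag{11}$$

*The case $\mu\ge2$.* Lemma 2 gives $\alpha\le B_1(a,b)<a$, so it remains to prove $U_k\ge\alpha$. Put

$$D_k(s)=\sum_j\mathbf 1(s<r_j)-\mu\,\mathbf 1(s<\beta_k).$$

By Lemma 1,

$$P_k=\left|\int\frac{D_k(s)(s-\beta_k)}{\omega_k(s)}\,ds\right|,\qquad Q_k=\left|\int\frac{D_k(s)(s-\beta_k)^2}{\omega_k(s)}\,ds\right|.\tag{12}$$

We use a quadratic with one zero in a gap between the roots, as in the Temple–Kato eigenvalue bounds [7]. Let $\gamma$ be any real number in $[r_{\mu+1},r_\mu]$. By Lemma 2, $\gamma\le\beta_k$. The function $D_k$ is nonnegative for $s<\gamma$, nonpositive for $\gamma<s<\beta_k$, and nonnegative for $s>\beta_k$. It thus follows the sign of

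$$(s-\beta_k)(s-\gamma)=(s-\beta_k)^2+(\beta_k-\gamma)(s-\beta_k).$$

Hence

$$\int\frac{|D_k(s)(s-\beta_k)(s-\gamma)|}{\omega_k(s)}\,ds\le Q_k+(\beta_k-\gamma)P_k.\tag{13}$$

The size of the gap is not given, but (13) bounds it from below. Suppose $\mu<d$, and take $\gamma=r_{\mu+1}$ and $R=y_4-\gamma$. Since $D_4\ge1$ for $s<\gamma$, and $y_4$ is the largest node, (13) yields

$$\frac1{3R}=\int_{-\infty}^\gamma\frac{(\gamma-s)^2}{(y_4-s)^4}\,ds\le Q_4+RP_4.$$

Thus $R^{-2}\le3Q_4R^{-1}+3P_4$, which implies $R^{-1}\le\kappa$. That is,

$$r_{\mu+1}\le y_4-1/\kappa.\tag{14}$$

Now assume that the test in (8) holds and that $\alpha>\beta_k$, since otherwise there is nothing to prove. On $(\beta_k,\alpha)$ we have $D_k\ge1$ and $\omega_k(s)\le\omega_k(\beta_k)$. For any admissible $\gamma<\beta_k$, (13) therefore gives

$$\frac{(\alpha-\beta_k)^2}{2\,\omega_k(\beta_k)}\le P_k+\frac{Q_k}{\beta_k-\gamma}.$$

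If $\mu<d$, take $\gamma=r_{\mu+1}$. Then (14) and the test give $\beta_k-\gamma\ge1/(2\kappa)$. If $\mu=d$, let $\gamma\to-\infty$. In both cases $\alpha\le U_k$.

*The order at a simple root.* Here $y_3-\alpha=O(e^2)$, so $\mu=1$ for small $e$. The functions $(y-\alpha)/f$ and $1/f-1/(f'(\alpha)(y-\alpha))$ are analytic at $\alpha$. The first identity in (11) then gives

$$y_{k+1}-\alpha=O(\omega_k(\alpha)).\tag{15}$$

The successive nodes thus have orders at least $1,1,2,4,\dots$, and $y_{n+1}$ has order at least $2^{n-1}$. ∎

The next estimate covers clusters as well as multiple roots. Its constants do not depend on the degree.

**Theorem 2:** For $m\ge2$ and $n\ge4$ there are $\delta,C>0$, depending only on $m$ and $n$, with the following property. Let $f$ be real-rooted with $d\ge m$, put $\eta=\alpha-r_m$, and suppose that $\sum_{j>m}(\alpha-r_j)^{-1}\le S$, where $0<S<\infty$. If $\eta\le\delta e$ and $Se\le\delta$, then

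$$0\le T_n(x)-\alpha\le C\left(\eta+S^{p_n-1}e^{p_n}\right).$$

In particular, $T_n(x)-\alpha=O(e^{p_n})$ whenever $\alpha$ is a multiple zero.

**Proof:** The method commutes with increasing affine changes of the variable. We may therefore take $\alpha=0$ and $S=1$, so that $r_j\le-1$ for $j>m$. We may also assume that the method does not stop early.

We have $t_j=1/m+O(\delta)$ for $j\le m$, and $\sum_{j>m}t_j=O(\delta)$. By (5), the ratio in (6) equals $\theta(m)+O(\delta)$. For small $\delta$ it follows that $\mu=m$ and that $y_1,\dots,y_4\in[e/3,2e]$.

Put $\tau_k=\eta+e^{p_k}$. We prove $y_{k+1}\le C\tau_k$ by induction on $k\ge4$.

If $k\ge5$ and $\eta\ge e^{p_{k-1}}$, then $y_{k+1}<y_k\le C\eta$, and we are done. We may thus assume that $y_i\le Ce^{p_{i-1}}$ for all $i\le k$, and that $\eta<e^2$ if $k\ge5$. By (10) and Lemma 2,

$$\omega_k(0)\le Ce^{2p_k},\qquad|\beta_k|\le\eta+ab\le C\tau_k.\tag{16}$$

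If $a\le2|\beta_k|$, then $y_{k+1}<a\le C\tau_k$, and again we are done. For small $\delta$ this does not occur at $k=4$.

So let $|\beta_k|<a/2$. Then $\omega_k(\beta_k)\le2^k\omega_k(0)$, and $\omega_k(s)\ge2^{-k}\omega_k(0)$ for $s\le\max(0,\beta_k)$. Split $D_k$ as

$$\sum_{j\le m}\bigl(\mathbf 1(s<r_j)-\mathbf 1(s<\beta_k)\bigr)+\sum_{j>m}\mathbf 1(s<r_j).$$

The first sum has modulus at most $m$. It is supported where $s\le\max(0,\beta_k)$ and $|s-\beta_k|\le C\tau_k$. On the support of the second sum we have $s\le-1$, $|s-\beta_k|\le2|s|$ and $\omega_k(s)\ge s^4$. That sum therefore contributes at most $4\sum_{j>m}|r_j|^{-1}\le4$ to each integral in (12). Hence

$$P_k\le C\left(1+\frac{\tau_k^2}{\omega_k(0)}\right),\qquad Q_k\le C\left(1+\frac{\tau_k^3}{\omega_k(0)}\right).\tag{17}$$

For $k=4$, the number $\omega_4(0)$ is comparable to $e^4$, and $e^2\le\tau_4\le2\delta e$. So $P_4\le C\tau_4^2/e^4$, and both $Q_4$ and $\kappa$ are at most $C\tau_4/e^2$. Then $2\kappa(y_4-\beta_4)\le C\delta$, so the test in (8) holds, and $U_4\le C\tau_4$.

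For $k\ge5$ we have $\tau_4\le2e^2$, so $\kappa\le C$ and the test holds again. By (16) and (17),

$$U_k\le C\tau_k+C\sqrt{\omega_k(0)+\tau_k^2}\le C\tau_k.\qquad∎$$

For the converse we change $f$ while preserving its data, as is usual in proofs of order bounds [2, 15]. Here the change must split the multiple root and keep every zero real.

**Lemma 3:** Let $k\ge3$. Let $f$ be real-rooted with at least $k-1$ distinct zeros, and let its largest zero $\alpha=0$ be multiple. There is $c=c(f,k)>0$ with the following property. Suppose that $y_1,\dots,y_k>0$ and

$$0<\sigma\le c\min(1,y_1,\dots,y_k).$$

If $k\ge4$, suppose also that $\sigma^2\le c\prod_i\min(1,y_i)$. Then there is a real-rooted $g$ of degree $d$, with largest zero $\sigma$, such that $\omega_k$ divides $g-f$.

**Proof:** Write $f=y^2hf_1$, where $h$ is monic of degree $k-2$ with distinct negative zeros. Put

$$G=y^2h-\varepsilon\omega_k,\qquad \varepsilon=\frac{\sigma^2h(\sigma)}{\omega_k(\sigma)},\qquad g=Gf_1.$$

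Take $c\le1/2$. Then $G(\sigma)=0$ and $G(0)<0$. It suffices to show that $G$ has degree $k$ and has $k-1$ negative zeros.

If $k=3$, the leading coefficient of $G$ is $1+\varepsilon$. Moreover, $G(-2\sigma)=\sigma^2(3h(0)+O(c))>0$ for small $c$. So $G$ has a zero in $(-\infty,-2\sigma)$ and another in $(-2\sigma,0)$.

If $k\ge4$, each coefficient of $\varepsilon\omega_k$ has modulus at most

$$2^kh(1)\,\sigma^2\prod_i\frac{1+y_i}{y_i}\le4^kh(1)\,c.$$

For small $c$, the polynomial $G$ therefore has degree $k$ and a real zero near each of the $k-2$ simple zeros of $h$. It is also positive at a fixed point between those zeros and $0$. Since $G(0)<0$, it has one more negative zero. ∎

**Theorem 3:** Let $n\ge1$. Let $f$ be real-rooted, with a multiple largest zero $\alpha$ and at least $\max(2,n-1)$ distinct zeros. There is $c=c(f,n)>0$ such that every one-sided $n$-evaluation method of Hermite type satisfies

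$$T(x)-\alpha\ge c\,e^{p_n}\qquad(0<e\le1).$$

This remains true if the method is given the degree of $f$.

**Proof:** Take $\alpha=0$. List the evaluation points in order, with repetition, followed by the output. We show by induction that the $i$th point satisfies $y_i\ge c_ie^{p_{i-1}}$, where $c_i>0$ depends only on $f$ and $i$.

Suppose this holds for the first $k$ evaluation points, where $0\le k\le n$. If $k<3$, add copies of $x$ to obtain three nodes. By (10), the number $\sigma=c_{k+1}e^{p_k}$ satisfies the conditions of Lemma 3 for a sufficiently small constant $c_{k+1}<1$.

Let $g$ be the resulting polynomial. It has degree $d$ and largest zero $\sigma<x$. Since the information is of Hermite type, $g$ gives the same first $k$ answers as $f$. The method therefore chooses the same next point for both polynomials. One-sidedness for $g$ forces this point to be at least $\sigma$. ∎

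Theorems 2 and 3 show that $p_n$ is the optimal order. We now show that the Hermite hypothesis is needed. Evaluating $f'$ alone at a specially chosen point is an idea of Jarratt [6].

**Theorem 4:** For each $n\ge6$ there is a one-sided $n$-evaluation method, not of Hermite type, such that $T(x)-\alpha=O(e^{10p_n/9})$ for every $f$ satisfying the hypotheses of Theorem 3.

**Proof:** Put $k=n-1$ and run $T_k$. If it stops early or $\mu=1$, return its output.

Otherwise put $a=y_k$, and let $\hat\alpha$ be the right side of (7) with $f^{1/\mu}$ in place of $f$. As in (11), $\hat\alpha<a$. Let $w$ be the unique solution in $(\hat\alpha,a)$ of

$$\frac{\mu-1}{w-\hat\alpha}=\sum_{i=1}^k\frac1{y_i-w}.\tag{18}$$

If $w<y_{k+1}$, return $y_{k+1}$. Otherwise evaluate $f'(w)$. Call a real-rooted polynomial $g$ *consistent* if its zeros are less than $x$ and it gives the same $n$ answers. Return the supremum of the largest zeros of all consistent $g$. This method is one-sided, by Theorem 1 and because $f$ is consistent.

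Now fix $f$ as in the statement, with $\alpha=0$ of multiplicity $m$, and let $e\to0$. Then $\mu=m$. Constants below may depend on $f$ and $n$, but not on $g$.

*Step 1: the nodes.* Theorems 2 and 3 give $y_i\asymp e^{p_{i-1}}$ for $i\le k+1$. Thus $\omega_k(0)\asymp a^3$ and $y_{k+1}=O(a^{3/2})$. By Lemma 2, (16) and (17), we have $0\le\beta_4=O(e^2)$ and $0\le\beta_k=O(a^{3/2})$, and $P_4,Q_4,P_k,Q_k,\kappa$ are bounded.

The function $f^{1/m}$ extends analytically to $0$ with a simple zero. The argument for (15) gives $\hat\alpha=O(a^3)$. The sum in (18) lies between $1/(a-w)$ and $k/(a-w)$, so $w\asymp a$. Hence $f'(w)$ is evaluated, and

$$\frac{\omega_k'(w)}{\omega_k(w)}=-\frac{m-1}{w}+O(1).\tag{19}$$

*Step 2: the zeros of a consistent polynomial.* Let $g$ be consistent, with zeros $\rho_1\ge\rho_2\ge\cdots$. The method $T_k$ computes the same quantities for $g$ as for $f$, so (13) and (14) apply to $g$. In this step, $D_4$ and $D_k$ refer to $g$. By (14), $\rho_{m+1}\le-2c$ for a fixed $c>0$.

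Suppose that $\rho_m\le-c$, and use (13) at stage 4 with $\gamma=\rho_m$. On $(\beta_4-e,\beta_4)$ we have $D_4\le-1$. This interval contributes at least a constant times $(\beta_4-\gamma)e^{-2}$, whereas the right side is $O(\beta_4-\gamma)$. This is impossible for small $e$.

Hence $\gamma=-c$ is admissible, and with this choice the right side of (13) is bounded at stages $4$ and $k$. At stage 4, the range $s<-2c$ gives $\sum_{j>m}|\rho_j|^{-1}=O(1)$.

At stage $k$, put $t=\min(\beta_k-\rho_m,a)$. On $(\beta_k-t,\beta_k)$ we have $D_k\le-1$ and $\omega_k=O(a^3)$, so $t^2=O(a^3)$. Also $\rho_1\le y_{k+1}$ by Theorem 1. Therefore

$$\rho_1,\dots,\rho_m=O(a^{3/2}),\qquad\sum_{j>m}|\rho_j|^{-1}=O(1).\tag{20}$$

*Step 3: the last evaluation.* The function $\psi=\log(g/f)$ vanishes at $y_1,\dots,y_k$, counted with multiplicity. Write $\psi=\omega_kH$, and put $\Delta(s)=\sum_j\mathbf 1(s<\rho_j)-\sum_j\mathbf 1(s<r_j)$. Lemma 1, with the nodes $y_1,\dots,y_k,w,w$, gives

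$$(qH)'(w)=\int\frac{\Delta(s)\,q(s)}{\omega_k(s)(w-s)^2}\,ds\qquad(\deg q\le2).\tag{21}$$

If $q$ has bounded coefficients, (20) shows that the terms with $j>m$ contribute $O(1)$. Let $\Delta_0$ be the sum of the terms with $j\le m$. It has modulus at most $m$ and satisfies $s\Delta_0(s)\ge0$. It is supported where $s=O(a^{3/2})$, and there the denominator in (21) is comparable to $a^5$.

Taking $q(s)=s(s-w)$ gives $wH(w)=O(1/a)$, and so $\psi(w)=O(a)$. Since $g'(w)=f'(w)$,

$$\psi'(w)=\frac{f'(w)}{f(w)}\bigl(\exp(-\psi(w))-1\bigr)=-\left(\frac mw+O(1)\right)\psi(w).$$

Together with (19), this gives $H'(w)=-(1/w+\lambda)H(w)$ for some $\lambda=O(1)$.

Now take $q(s)=s(1+\lambda(s-w))$. The left side of (21) vanishes, so the contribution of $\Delta_0$ is $O(1)$. Its integrand is nonnegative. If $\rho_1>0$, then $\Delta_0\ge1$ on $(0,\rho_1)$, and hence $\rho_1^2=O(a^5)$. It follows that

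$$T(x)=O(a^{5/2})=O(e^{5p_{n-2}/2})=O(e^{10p_n/9}).\qquad∎$$

## 4. NUMERICAL EXAMPLES

The values in this section are derived from the formulas. They are not floating-point experiments.

**A double root.** Let $f(y)=y^2(y+1)$ and $x=e\to0$. For $T_4$ we find $\beta_4\sim e^2/4$ and $\omega_4(\beta_4)\sim3e^4/4$. By (12), $P_4\to|1/12-1/2|=5/12$ and $Q_4\to1$. Hence

$$\frac{T_4(x)}{e^2}\to\frac14+\sqrt{\frac{77}8+\frac{3\sqrt5}2}\approx3.85.$$

**Table 1: Leading error after one step for $f(y)=y^2(y+1)$**

| Method | Evaluations | Error |
|---|---|---|
| Newton | 2 | $e/2$ |
| Kou, Li and Wang (1) | 3 | $3e/8$ |
| Laguerre | 3 | $e/4$ |
| Ahmad [1], both parameters zero | 4 | $39e/128$ |
| $T_4$ | 4 | $3.85\,e^2$ |
| $T_5$ | 5 | $O(e^3)$ |
| $T_6$ | 6 | $O(e^{9/2})$ |

**A close pair.** Let $f(y)=y^2-\eta^2$, with $x>0$ fixed and $\eta\to0^+$. Schröder's step (3) with $m=2$ gives $\eta^2/x$, which lies beyond the root $\eta$. For $T_4$ we have $\beta_4=O(\eta^2)$, $P_4\sim\eta^2/\omega_4(0)$ and $Q_4=O(\eta^3)$. Thus $T_4(x)\sim\sqrt2\,\eta$, and one step reaches the scale of the pair without crossing it.

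## 5. CONCLUSION

For real-rooted polynomials, one-sided methods using $n\ge4$ Hermite evaluations have optimal order $2(3/2)^{n-4}$ at a multiple largest zero. Their optimal efficiency index therefore tends to $3/2$, compared with $2$ at simple zeros. One explicit method attains both orders.

Four Hermite evaluations are the fewest that give superlinear convergence at multiple zeros in general, and the values $f(x)$, $f'(x)$, $f(x\pm u)$ used in [1] suffice. For $n\ge6$, information that is not of Hermite type gives a strictly higher order. The optimal order for such information remains open.
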